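# Online Clustering in Mixed Linear Regressions without Excitation: A Necessary and Sufficient Condition and the Exact Order of Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares predicts asymptotically optimally even when the data do not identify the parameter. A similar property was recently proved for clustering in a symmetric, unbalanced mixed linear regression (MLR) with two components. We determine how far this property extends. For an MLR with $K$ components and $d$-dimensional regressors generated under arbitrary feedback, we study the number of mis-classifications in excess of the Bayes rule, when no label is ever revealed. If the mixing probabilities are known, the minimax regret over $N$ steps is sublinear if and only if their subset sums are all distinct. Its order is then exactly $d\log N$ for $K=2$, and exactly $d^{1/(2K-3)}N^{(2K-4)/(2K-3)}$ for $K\ge3$, with no logarithmic factor. If the probabilities are unknown, logarithmic regret persists for two unbalanced components, whereas for $K\ge3$ any open set of uncertainty makes the regret linear. We also give a recursive algorithm with fixed memory that attains the optimal exponents almost surely, up to logarithmic factors, with no bound on the parameters or the regressors.

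## 1. Introduction

In a mixed linear regression (MLR), each observation comes from one of several linear submodels, and the label of that submodel is hidden. The model describes heterogeneous populations and systems that switch between operating modes. Often the labels are the main object of interest, and they must be assigned as the data arrive. If the regressors come from a feedback loop, they may be dependent and too poor to identify the submodels.

For a single linear regression, poor excitation does not harm prediction: the cumulative excess error of least squares (LS) is logarithmic under general conditions (Lai and Wei, 1982; Guo, 1995). Work on mixtures has mostly concerned parameter recovery, along three lines.

*i) Algorithms.* EM, moment and algebraic methods have been analysed for independent samples (Balakrishnan et al., 2017; Chaganty and Liang, 2013; Diakonikolas and Kane, 2020). An online EM algorithm converges for a class of ergodic regressors (Liu et al., 2023).

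*ii) Identifiability.* Components may be matched wrongly across design points (Hennig, 2000). Ordering the mixing probabilities is a known remedy (Gormley and Frühwirth-Schnatter, 2018).

*iii) Colliding components.* Without regressors, a mixing distribution with $K$ atoms has minimax estimation rate $N^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020).

Sharp online clustering results exist for Gaussian hidden Markov models (Kaddouri and Ndaoud, 2026). The closest work to ours is Liu, Liu and Guo (2025). For two submodels $\pm\beta$ with unequal probabilities and $\|\phi_n\|^2=O(n^\delta)$, $\delta<1/2$, their recursive algorithm has a mis-classification count within $O(\sqrt{n^{1+\delta}\log n})$ of that of the nearest-submodel rule with known parameters. No excitation is required.

That result leaves open which mixtures can be clustered optimally without excitation, and at what rate. Our contributions are as follows.

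- For known mixing probabilities, we show that optimal clustering is possible exactly when all subset sums of the probabilities are distinct. For $K\ge3$, approximate knowledge of the probabilities is not enough.
- We find the exact order of the minimax regret in both horizon and dimension. For $K\ge3$, the logarithm that usually accompanies adaptive regressors is absent. The proof reduces the hard part of learning to guessing the order of the submodel outputs at $O(d)$ times.
- We construct a recursive LS algorithm, in local coordinates that it selects from the data, which attains the optimal exponent with unbounded regressors.

Section 2 formulates the problem and gives the algorithm. Section 3 states the results and Section 4 proves them. Section 5 gives an example, and Section 6 concludes.

## 2. Problem Formulation

### 2.1 Notations

Write $[K]=\{1,\dots,K\}$ and $p(S)=\sum_{i\in S}p_i$. Unmarked norms are Euclidean or operator norms, and $e_j$ is the $j$th unit vector. The standard normal density is $f_0$. The monic Hermite polynomials $H_m$ satisfy $\mathbb EH_m(x+w)=x^m$ for $w\sim\mathcal N(0,1)$. Throughout, $K\ge2$ and
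$$s=2K-3.$$
Positive constants $c,C$ may depend on $K$ and on the quantities $\mathcal P,L,M,\eta$ introduced below, but not on $d$ or on time.

### 2.2 Model Description

Consider
$$y_{k+1}=\beta_{z_k}^\top\phi_k+w_{k+1},\qquad k\ge1,\tag{1}$$
with unknown $\beta_1,\dots,\beta_K\in\mathbb R^d$ and hidden labels $z_k\in[K]$. The noise variance is known and scaled to one. Put $a_k=(\beta_1^\top\phi_k,\dots,\beta_K^\top\phi_k)$.

**Assumption 1.** For a filtration $\{\mathcal F_k\}$, the regressor $\phi_k$ is $\mathcal F_k$-measurable and $(z_k,w_{k+1})$ is $\mathcal F_{k+1}$-measurable. Given $\mathcal F_k$, the variables $z_k\sim p$ and $w_{k+1}\sim\mathcal N(0,1)$ are independent. The vector $p$ lies in a known compact set $\mathcal P$ of probability vectors with $p_1\ge\dots\ge p_K>0$.

The regressors may thus depend on the parameters and on all past outputs, labels and decisions.

An online algorithm chooses a rule $g_k:\mathbb R\to[K]$ from the past observations, from $\phi_k$, and possibly from fresh independent randomness. It outputs $\hat z_k=g_k(y_{k+1})$. The Bayes rule is $g_{p,a}(y)=\arg\max_ip_if_0(y-a_i)$. The error probability of a rule $g$ exceeds that of the Bayes rule by
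$$\mathcal E(g;p,a)=\int\Big[\max_ip_if_0(y-a_i)-p_{g(y)}f_0(y-a_{g(y)})\Big]dy .$$
Define the regret, and the regret after the best relabelling in hindsight, by
$$R_n=\sum_{k\le n}\mathcal E(g_k;p,a_k),\qquad \bar R_n=\min_\pi\sum_{k\le n}\mathcal E(\pi\circ g_k;p,a_k),$$
where $\pi$ ranges over permutations of $[K]$. For a fixed $L>0$, the minimax regret is
$$\mathcal R_N(\mathcal P)=\inf_{\text{algorithms}}\ \sup\ \mathbb E\bar R_N .$$
The supremum is over all systems satisfying Assumption 1 with $\|\beta_i\|_\infty\le L$ and $\|\phi_k\|_1\le1$. All our upper bounds hold for the larger quantity $R_N$. They use the following condition.

**Assumption 2.** There is $\kappa>0$ such that $|p(S)-q(T)|\ge\kappa$ for all $p,q\in\mathcal P$ and all subsets $S\ne T$ of $[K]$.

**Remark 1.** For $\mathcal P=\{p\}$, this says that $p$ has *distinct subset sums*, which holds for almost every $p$. It then also holds on a small neighbourhood of $p$. For $K=2$ it holds whenever $p_1$ ranges over a compact subset of $(1/2,1)$.

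### 2.3 Recursive Clustering Algorithm

For a probability vector $q$ and $b\in\mathbb R^K$, let
$$\Lambda(q,b)=(q_ib_i^m)_{i\in[K],\,0\le m\le2K-1}.$$
Then $\Lambda(p,a_k)=X_k^\top\theta^*$, where $\theta^*$ stacks the vectors $p_i\beta_i^{\otimes m}$ and $X_k$ is block diagonal with blocks $\phi_k^{\otimes m}$.

Regression on such tensors was used by Chaganty and Liang (2013). Powers of the output are very noisy when $\phi_k$ is large. We therefore take moments separately around each group of predicted outputs, at the scale of the current uncertainty.

> **Algorithm 1** (horizon $N$).
>
> **Input:** $\ell=\log N$, $\theta_1=0$, $P_1=NI$, $\mathcal P_1=\mathcal P$.
>
> **Step 1: Candidates and label.** Put $\gamma_k=\ell+\log\det(NP_k^{-1})$. Let $\mathcal C_k$ be the set of $(q,b)\in\mathcal P_k\times\mathbb R^K$ such that
> $$\Lambda(q,b)=X_k^\top\theta\quad\text{for some }\theta\text{ with }\|P_k^{-1/2}(\theta-\theta_k)\|\le\gamma_k.$$
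> Select $(q_k,b_k)\in\mathcal C_k$ and output $g_{q_k,b_k}(y_{k+1})$. Let $\mathcal P_{k+1}$ be the intersection of $\mathcal P$ with the smallest coordinate box containing the $q$-components of $\mathcal C_k$.
>
> **Step 2: Local moments.** Put $U_k=\max\{\ell,\max_{(q,b)\in\mathcal C_k}\|b-b_k\|_\infty\}$. Sort the entries of $b_k$ and cut at every gap larger than $4U_k$. This divides the labels into groups. Let $c_S$ be the smallest entry in group $S$, and let $\hat S$ be the group of the entry nearest to $y_{k+1}$. Define a vector $Y_k$ and a matrix $B_k$, with rows indexed by groups $S$ and $0\le m\le2K-1$, by
> $$(Y_k)_{S,m}=\mathbb I_{\{\hat S=S\}}\frac{H_m(y_{k+1}-c_S)}{U_k^m},\qquad (B_k\Lambda(q,b))_{S,m}=\sum_{i\in S}q_i\Big(\frac{b_i-c_S}{U_k}\Big)^m.$$
>
> **Step 3: LS update.** With $\Psi_k=X_kB_k^\top$, set
> $$P_{k+1}^{-1}=P_k^{-1}+\Psi_k\Psi_k^\top,\qquad\theta_{k+1}=\theta_k+P_{k+1}\Psi_k(Y_k-\Psi_k^\top\theta_k).$$

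The set $\mathcal C_k$ is compact, and all selections are lexicographic. If $\mathcal C_k$ is empty, the algorithm outputs label 1 until time $N$. For an infinite stream, it is restarted at each time $2^j$, $j\ge2$, with $N=2^j$.

For fixed $K$, the number of stored entries is polynomial in $d$ and does not grow with time. The only nonconvex operations concern $\mathcal C_k$, which lies in dimension $2K$.

## 3. Main Results

Below, $\asymp$ means that the ratio lies between positive constants depending only on $\mathcal P$ and $L$, for every $d\ge2$ and all $N\ge N_0(d,\mathcal P,L)$.

**Theorem 1 (known probabilities).** For every $p$,
$$\mathcal R_N(\{p\})\asymp\begin{cases}N,&\text{if }p(S)=p(T)\text{ for some }S\ne T,\\[2pt] d\log N,&\text{otherwise, if }K=2,\\[2pt] d^{\frac1{2K-3}}N^{\frac{2K-4}{2K-3}},&\text{otherwise, if }K\ge3.\end{cases}$$

**Remark 2.** The lower bounds in the last two cases use periodic, persistently exciting regressors. Arbitrary feedback and lack of excitation therefore cost only a constant factor in the minimax sense.

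The number $2K-3$ differs from the $2K-1$ that governs estimation. When all $K$ outputs collide, the most probable label is almost always the best answer. The hardest case has $K-1$ colliding outputs and one distant output.

**Theorem 2 (unknown probabilities).**

(i) If $K=2$ and $p_1>1/2$ throughout $\mathcal P$, then $\mathcal R_N(\mathcal P)\asymp d\log N$.

(ii) If $K\ge3$ and $\mathcal P$ has nonempty interior in the simplex, then $\mathcal R_N(\mathcal P)\asymp N$.

The last theorem imposes no bound on the parameters or regressors. Put $\Gamma_n=n+\sum_{k\le n}\|\phi_k\|^2$. Fix any $\eta>0$, which the algorithm need not know. Call time $k$ *separated* if the entries of $a_k$ are pairwise at least $\eta$ apart. Let $G_n$ be the length of the longest run of non-separated times up to $n$.

**Theorem 3 (recursive algorithm).** Under Assumptions 1–2, Algorithm 1 with restarts satisfies
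$$R_n=O\Big(\big(n^{\frac{2K-4}{2K-3}}+G_n\big)\log^{4K+3}\Gamma_n\Big)\quad\text{a.s.}$$
The term $G_n$ can be deleted if $K=2$ or $\mathcal P=\{p\}$. The implied constant may depend on $d$ and on the parameters.

**Remark 3.** For $K=2$ and polynomially growing regressors, the regret is polylogarithmic, without the symmetry or the restriction $\delta<1/2$ of Liu et al. (2025). The Bayes rule is also a stronger benchmark than the nearest-submodel rule. Unlike that paper, we need a known compact range for $p$, and we sum conditional error probabilities. The realized excess count differs from $R_n$ by a martingale with bounded increments.

**Remark 4.** Under Assumption 2, occasional separated times remove the obstruction in Theorem 2(ii). This does not require the Gram matrix of the regressors to be nonsingular.

## 4. Proofs of the Main Results

### 4.1 Preliminary Lemmas

Consider two configurations $(p,a),(q,b)\in\mathcal P\times\mathbb R^K$. For nonempty $S\subset[K]$, the *points of $S$* are $a_i,b_i$, $i\in S$. Let $D_S$ be their diameter, and put
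$$t_S=\max_{i\in S}|a_i-b_i|,\qquad\nu_S(Q)=\sum_{i\in S}[p_iQ(a_i)-q_iQ(b_i)],\qquad\delta_S=\max_{0\le m<2|S|}|\nu_S(x^m)|.$$
We omit the subscript when $S=[K]$. Assumption 2 holds throughout this subsection.

**Lemma 1.** $\mathcal E(g_{q,b};p,a)\le C(t^2+\|p-q\|^2)\min(1,D)^6$.

*Proof.* Since $D\ge t$, we may assume $t\le1$. For $i<j$, let
$$E_{ij}(q,b)=\{y:q_jf_0(y-b_j)>q_if_0(y-b_i)\},$$
$$V_{ij}(q,b)=\int_{E_{ij}(q,b)}[p_jf_0(y-a_j)-p_if_0(y-a_i)]\,dy.$$
The difference $V_{ij}(p,a)-V_{ij}(q,b)$ is the integral of the absolute value of the integrand over $E_{ij}(p,a)\triangle E_{ij}(q,b)$. Apart from finitely many ties, this set contains every $y$ at which one of the two rules chooses $i$ and the other chooses $j$. Hence
$$\mathcal E(g_{q,b};p,a)\le\sum_{i<j}[V_{ij}(p,a)-V_{ij}(q,b)].$$

Let $(q',b')$ move along the segment from $(p,a)$ to $(q,b)$, and put $x=b'_j-b'_i$. Then $|x|\le D$, $q'_j\ge\kappa$ and $\log(q'_i/q'_j)\ge\kappa$. The set $E_{ij}(q',b')$ is empty if $x=0$. Otherwise it is a half-line, pointing in the direction of the sign of $x$, with endpoint
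$$\tau=\frac{b'_i+b'_j}2+\frac{\log(q'_i/q'_j)}x .\tag{2}$$

The first two derivatives of $\tau$ in $(q',b')$ are $O(1+|x|^{-3})$. For $|x|\le1$, both $|\tau-a_i|$ and $|\tau-a_j|$ are at least $\kappa/|x|-2$. By Gaussian decay, $V_{ij}$ and its first two derivatives are $O(\min(1,|x|)^6)$. In particular, $V_{ij}$ is $C^2$ along the segment, also across $x=0$.

Its gradient vanishes at $(p,a)$, because there either $x=0$ or the integrand vanishes at $\tau$. Taylor's formula completes the proof. ∎

The next lemma is a labelled form of the moment comparisons of Heinrich and Kahn (2018) and Wu and Yang (2020). Assumption 2 allows us to pass from distributions to individual labels.

**Lemma 2.** Let $r=|S|$, and let the points of $S$ lie in $[-M,M]$.

(a) $t_S^{2r-1}\le C\delta_S$. If $p=q$ and one permutation sorts both $a$ and $b$, then $t_S^r\le C\delta_S$.

(b) If $\emptyset\ne T\subsetneq S$ and the points of $T$ are at distance at least $\rho$ from those of $S\setminus T$, then $\delta_T\le C\rho^{-(2r-1)}\delta_S$.

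(c) If $r\ge2$, then $t_S^{2r-3}D_S^2\le C\delta_S$. If $r=K=2$, then also $\|p-q\|D^3\le C\delta$.

*Proof.* Division by $\prod_{i\in S}(x-a_i)(x-b_i)$ shows that $|\nu_S(Q)|\le C\delta_S$ for every polynomial $Q$ of bounded degree and coefficients.

(a) Let $[x_-,x_+]$ be the convex hull of the points, and put
$$F_S(x)=p(\{i\in S:a_i\le x\})-q(\{i\in S:b_i\le x\}).$$
For any polynomial $\psi$ of bounded degree and coefficients,
$$\int_{x_-}^{x_+}F_S\psi\,dx=\nu_S\Big(\int_{\,\cdot}^{x_+}\psi\,dx\Big)=O(\delta_S).\tag{3}$$

Strictly between $a_i$ and $b_i$, the two sets defining $F_S$ differ. Thus $|F_S|\ge\kappa$ on an interval of length $t_S$.

The step function $F_S$ has at most $2r-2$ sign changes in $(x_-,x_+)$. Choose a monic $\psi$ of degree $2r-2$ with a root at each sign change and its remaining roots at $x_-$. A monic polynomial of degree $m$ has $L^1$ norm at least $c|I|^{m+1}$ on any interval $I$. Therefore
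$$F_S\psi\text{ has constant sign on }(x_-,x_+),\qquad\int_{x_-}^{x_+}|F_S\psi|\,dx\ge c\,t_S^{2r-1}.\tag{4}$$
Together with (3), this proves the first claim.

For the second, write $F_S=\sum_{i\in S}p_i(\mathbb I_{[a_i,\infty)}-\mathbb I_{[b_i,\infty)})$. Each term has one sign and is supported on an interval. An overlap between a positive term $i$ and a negative term $j$ would give $a_i<a_j$ and $b_j<b_i$, which is excluded. So there are at most $r-1$ sign changes, and degree $r-1$ suffices.

(b) Choose a smooth $\chi$ that equals 1 at the points of $T$ and 0 at the other points, with $j$th derivative $O(\rho^{-j})$. For $m<2|T|$, let $Q$ interpolate $x^m\chi(x)$ at the points of $S$. By Newton's divided-difference formula, $Q$ has degree below $2r$ and coefficients $O(\rho^{-(2r-1)})$. Finally, $\nu_T(x^m)=\nu_S(Q)$.

(c) Assume $D_S>0$ and map the hull affinely onto $[0,1]$. The new quantities satisfy $t'=t_S/D_S$ and $\delta'\le C\delta_S/D_S^{2r-1}$. It suffices to show $(t')^{2r-3}\le C\delta'$, and also $\|p-q\|\le C\delta'$ when $r=K=2$.

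If $t'\ge1/(2r)$, part (a) gives $\delta'\ge c$, and both claims follow.

Otherwise, the points leave a gap of length at least $1/(2r)$, and no pair $a_i,b_i$ straddles it. This splits $S$ into two parts, each with at most $r-1$ labels. Apply (b) and then (a) to each part. When $r=K=2$, the parts are singletons, whose zeroth moments are $p_i-q_i$. ∎

For Algorithm 1, put $\Delta_k=2\gamma_k\|P_k^{1/2}\Psi_k\|$. In the local coordinate $(x-c_S)/U_k$ of a group $S$, the points of any two candidates lie in $[-4K,4K]$, and the definition of $\mathcal C_k$ gives
$$\delta_S\le\Delta_k .\tag{5}$$
Let $\mathcal A_k\in\mathcal F_k$ be the event that $(p,a_j)\in\mathcal C_j$ for all $j\le k$.

**Lemma 3.** For all $N\ge N_0$, with probability at least $1-C/N$, the event $\mathcal A_N$ holds and
$$\sum_{k\le n}\min(1,\Delta_k^2)\le C'\log^3\Big(N+\sum_{k\le n}\|\phi_k\|^2\Big),\qquad n\le N.\tag{6}$$
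Here $N_0$ and $C'$ may also depend on $d$ and on a bound for the $\beta_i$.

*Proof.* Define $\bar Y_k$ like $Y_k$, with $\mathbb I_{\{z_k\in S\}}$ in place of $\mathbb I_{\{\hat S=S\}}$. Then $\mathbb E[\bar Y_k|\mathcal F_k]=\Psi_k^\top\theta^*$.

On $\mathcal A_k$ we have $\|a_k-b_k\|_\infty\le U_k$, so $\|\bar Y_k\|\le C(1+|w_{k+1}|/\ell)^{2K}$. If also $|w_{k+1}|\le\ell$, the output is within $2U_k$ of the entry of $b_k$ with label $z_k$. Its group is then recognized correctly, and $Y_k=\bar Y_k$.

Let $\xi_k$ be $\mathbb I_{\mathcal A_k}\mathbb I_{\{|w_{k+1}|\le\ell\}}\bar Y_k$ minus its conditional mean, so $\|\xi_k\|\le C$. For large $N$, the Gaussian tail bound gives, on $\mathcal A_k\cap\{|w_{k+1}|\le\ell\}$,
$$Y_k=\Psi_k^\top\theta^*+\xi_k+v_k,\qquad\|v_k\|\le1/N.$$

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $\xi'_j$ be scalar martingale differences bounded by $C_0$, let $x_j$ be predictable vectors, and let $V_k=V_1+\sum_{j<k}x_jx_j^\top$ with $V_1>0$ fixed. Then, with probability at least $1-1/N$, for all $k$,
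$$\Big\|V_k^{-1/2}\sum_{j<k}x_j\xi'_j\Big\|^2\le C_0^2\big(2\log N+\log\det(V_1^{-1}V_k)\big).$$

Apply this with $V_1=I/N$ to each of the at most $2K^2$ columns of $\Psi_j$, padded with zeros. Each resulting $V_k$ is at most $P_k^{-1}$. Hence, with probability at least $1-C/N$, all noises are bounded by $\ell$ and $\|P_k^{1/2}\sum_{j<k}\Psi_j\xi_j\|\le C\sqrt{\gamma_k}$ for all $k$.

On this event, suppose that $\mathcal A_{k-1}$ holds. The LS identity
$$P_k^{-1}(\theta_k-\theta^*)=-\theta^*/N+\sum_{j<k}\Psi_j(\xi_j+v_j)$$
gives, for large $N$,
$$\|P_k^{-1/2}(\theta_k-\theta^*)\|\le\frac{\|\theta^*\|}{\sqrt N}+C\sqrt{\gamma_k}+\Big(\sum_{j<k}\|v_j\|^2\Big)^{1/2}\le\gamma_k.$$
Also $p\in\mathcal P_k$. So $\mathcal A_k$ holds, and induction gives $\mathcal A_N$.

Next, $\det P_{k+1}^{-1}\ge(1+\|P_k^{1/2}\Psi_k\|^2)\det P_k^{-1}$. Since $\min(1,x)\le2\log(1+x)$, the sum in (6) is at most $8\gamma_{n+1}^3$. On $\mathcal A_k$ we have $|c_S|\le\|a_k\|_\infty+U_k$, so $\|\Psi_k\|$ is bounded by a fixed polynomial in $\|\phi_k\|$. This gives the required logarithmic bound on $\gamma_{n+1}$. ∎

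### 4.2 Lower Bounds in Theorems 1 and 2

**Equal subset sums.** There are disjoint nonempty $S,T$ with $p(S)=p(T)$. If two entries of $p$ coincide, take $S,T$ to be those singletons. In either case each set has a unique most probable label.

Put $a=L(\mathbf 1_S-\mathbf 1_T)$, and let $\phi_k$ alternate between $e_1$ and $e_2$. In the first system, $a_k=a$ at all times. In the second, $a_k$ alternates between $a$ and $-a$. The observations have the same law in both systems.

On a unit interval $I$ far to the right, the best label lies in $S$ under $a$ and in $T$ under $-a$, and it wins by a fixed margin. Take $y\in I$. Whatever the permutation, being optimal at both times $2j-1$ and $2j$ requires $g_{2j-1}(y)=g_{2j}(y)$ in the first system and $g_{2j-1}(y)\ne g_{2j}(y)$ in the second. For every sequence of rules, the two values of $\bar R_N$ therefore sum to at least $cN$. Taking expectations gives the bound.

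**A two-point inequality.** The other cases use $a^0=(0,\dots,0,L)$ and a vector $p^0$ with $p^0_1>p^0_2$. Put $\mathcal E^*(g;p,a)=\min_\pi\mathcal E(\pi\circ g;p,a)$, so that $\bar R_N\ge\sum_k\mathcal E^*(g_k;p,a_k)$.

For $(p,a)$ near $(p^0,a^0)$, let $\tau$ be the threshold (2) between labels 1 and $K$. Its derivatives in $a_1$ and $p_1$ are positive. On a fixed interval around the threshold of $(p^0,a^0)$, the best label is 1 to the left of $\tau$ and $K$ to the right. Any other choice there loses at least $c|y-\tau|$.

For two such configurations and any $g$, we claim
$$\mathcal E^*(g;p,a)+\mathcal E^*(g;p',a')\ge c|\tau-\tau'|^2.\tag{7}$$
Let $\pi,\pi'$ be the minimizing permutations. If they send different labels to 1, one of the two rules is wrong at each point of a fixed interval to the left of both thresholds. Otherwise one of them is wrong at each point of the middle third between the thresholds. This proves (7).

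If the laws of the past data in the two systems are within total variation distance $1/2$, then (7) also holds for the two expected losses, with $c/2$ in place of $c$.

**Theorem 2(ii).** Take an interior point $p$ and $p'=p+\varepsilon(e_1-e_2)\in\mathcal P$, with $\varepsilon$ small and fixed. Let $a_k=a^0$ at all times. Since $K\ge3$, the observations have the same law under $p$ and $p'$. The thresholds differ, so (7) gives regret at least $cN$.

**Distinct subset sums, $K\ge3$.** The map
$$v\mapsto\Big(\sum_{i<K}p_iv_i^{2m-1}\Big)_{m=1}^{K-2}$$
is odd and continuous from the unit sphere of $\mathbb R^{K-1}$ to $\mathbb R^{K-2}$. By the Borsuk–Ulam theorem it has a zero $v$. (Hardt and Price (2015) also use this theorem to match moments.) The weighted point sets $v$ and $-v$ then have equal moments up to order $2K-4=s-1$.

We have $v_1\ne0$. Otherwise their difference would be a signed measure with at most $2K-4$ atoms that annihilates all polynomials of degree at most $2K-4$. It would vanish, and Lemma 2(a) would give $v=-v$.

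Let $f_\pm$ be the output densities for $(\pm\varepsilon v,L)$. Taylor's formula gives
$$|f_+(y)-f_-(y)|\le C\varepsilon^s\sup_{|x|\le1}|f_0^{(s)}(y-x)|.$$
Since $f_-(y)\ge p_Kf_0(y-L)$, the $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $C\varepsilon^{2s}$. The two thresholds differ by at least $c\varepsilon$.

Let $\phi_k$ cycle through $e_1,\dots,e_d$. Let the $j$th coordinates of $(\beta_1,\dots,\beta_K)$ be $(\sigma_j\varepsilon v,L)$, with independent uniform signs $\sigma_j$. Take $\varepsilon=c(d/N)^{1/(2s)}$. Flipping one sign affects at most $\lceil N/d\rceil$ observations. For small $c$, Pinsker's inequality bounds the resulting total variation distance by $1/2$.

By (7), the expected loss averaged over the signs is at least $c\varepsilon^2$ at every time. The total is at least $c\,d^{1/s}N^{1-1/s}$.

**The case $K=2$.** Fix $p\in\mathcal P$ and use the same regressors. Let the $j$th coordinates be $(x_j,L)$, with the $x_j$ independent and uniform on a small interval around zero. At the $m$th use of $e_j$, compare $x_j$ with $x_j+c/\sqrt m$. By convexity, the divergence between the laws of the past data is at most $c^2/2$.

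Averaging (7) over $x_j$ gives an expected loss of order at least $1/m$. The total is at least $c\,d\log(N/d)$. ∎

### 4.3 Upper Bounds in Theorems 1 and 2

The bound $R_N\le N$ is trivial. The other two bounds use exponential weights (cf. Vovk, 1990; Zhang, 2006).

**The case $K=2$.** Take a $1/N$-net $\mathcal W$ of $\mathcal P\times[-L,L]^{2d}$ in the maximum norm, with $\log|\mathcal W|\le Cd\log N$. Let $f_k^\omega$ be the output density at time $k$ under $\omega\in\mathcal W$, and let $f_k^*$ be the true density. Draw $\omega_k$ with probability proportional to $\prod_{j<k}f_j^\omega(y_{j+1})^{1/2}$, and use its Bayes rule.

Put $W_k=\sum_\omega\prod_{j<k}(f_j^\omega/f_j^*)^{1/2}(y_{j+1})$ and $d_H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. Conditional Jensen's inequality gives
$$\mathbb E\log(W_{k+1}/W_k)\le-\tfrac12\mathbb E\,d_H^2(f_k^{\omega_k},f_k^*).$$
The nearest net point has divergence $O(N^{-2})$ per step, so $\mathbb E\log W_{N+1}\ge-C$. Hence $\mathbb E\sum_kd_H^2(f_k^{\omega_k},f_k^*)\le Cd\log N$.

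For two configurations with densities $f,f'$, we have $\nu(x^m)=\int H_m(f-f')$. Cauchy–Schwarz gives $\delta\le Cd_H(f,f')$. Lemmas 1 and 2(c) give $\mathcal E\le C\delta^2$, which proves the bound.

**The case $K\ge3$.** The preceding argument would leave an extra factor $(\log N)^{1/s}$. We remove it in five steps. Throughout, $N$ is large in terms of $d,p,L$, and
$$\varepsilon=N^{-1/(2s)},\qquad h=\varepsilon^{-1/(10K^2)},\qquad\zeta=h^{2K}\varepsilon.$$
The target bound is $Cd^{1/s}N\varepsilon^2$.

*Step 1: Only critical times matter.* Run Algorithm 1 with $b$ restricted to $[-L,L]^K$, and regard $\mathcal C_k$ as a subset of $\mathbb R^K$. Lemma 3 is unaffected, and its failure event adds only $O(1)$ to the expected regret. Here $U_k=\ell$ and there is one group.

Let $\bar t_k,\bar D_k,\bar\delta_k$ be the maxima of $t,D,\delta$ over pairs in $\mathcal C_k$, in the original coordinates. A pair attaining $\bar t_k$ satisfies $\bar D_k\le D+2\bar t_k\le3D$. By Lemma 2(c), (5) and (6),
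$$\bar t_k^{\,s}\bar D_k^2\le C\bar\delta_k,\qquad\sum_{k\le N}\bar\delta_k^2\le C'\ell^{4K+1}.\tag{8}$$
By Lemma 1, on $\mathcal A_k$ any candidate has loss at most $C\bar t_k^{\,2}\bar D_k^6$.

Call time $k$ *critical* if
$$\bar t_k\ge\varepsilon/h,\qquad\bar\delta_k\le h\varepsilon^s,\qquad\bar D_k\ge1/h.$$
At other times use the rule $g_{p,b_k}$.

- Times violating the first condition cost at most $CN\varepsilon^2h^{-2}$ in total.
- Times violating the second cost at most $C(h\varepsilon^s)^{2/s-2}\sum_k\bar\delta_k^2=o(N\varepsilon^2)$.
- Each remaining non-critical time costs at most $C\bar\delta_k^{2/s}\bar D_k^4\le C\varepsilon^2h^{-3}$.

Thus the non-critical times contribute $o(N\varepsilon^2)$.

*Step 2: Geometry at a critical time.* By (8), $\bar t_k\le Ch\varepsilon$, which is much smaller than $\bar D_k$. Split the labels at the largest gap of $b_k$. For any two candidates, the points of the two parts are at distance at least $\bar D_k/(4K)$. By Lemma 2(b), each part $T$ satisfies
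$$\delta_T\le Ch^{2K}\varepsilon^s.\tag{9}$$

Take a pair attaining $\bar t_k$, and let $S$ be a part in which it is attained. If $|S|\le K-2$, Lemma 2(a) gives $(\varepsilon/h)^{s-2}\le Ch^{2K}\varepsilon^s$, which is false for large $N$. So $|S|=K-1$. Lemma 2(c) now gives $(\varepsilon/h)^{s-2}D_S^2\le Ch^{2K}\varepsilon^s$, and hence $D_S\le C\zeta$.

Let $u$ be an entry of $b_k$ with label in $S$, and let $u'$ be its entry with label outside $S$. Every candidate has its $S$-entries within $C\zeta$ of $u$ and its remaining entry within $C\zeta$ of $u'$.

Suppose that one permutation sorts two candidates $a$ and $b$. The second claim of Lemma 2(a), applied to both parts, gives
$$\|a-b\|_\infty\le C(h^{2K}\varepsilon^s)^{1/(K-1)}\le Ch^3\varepsilon^{3/2}.\tag{10}$$
So the order of the entries determines a candidate to much better accuracy than $\varepsilon$.

*Step 3: One statistic distinguishes the candidates.* Define
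$$Q_k(x)=\int_u^x(x'-u)^{s-1}(x'-u')^{s+1}dx',\qquad M_k(b)=\sum_ip_iQ_k(b_i).$$
We claim that, for $a,b\in\mathcal C_k$,
$$|M_k(a)-M_k(b)|\le C\zeta^{s-1}\|a-b\|_\infty,\tag{11}$$
$$\|a-b\|_\infty^s\bar D_k^{s+1}\le C|M_k(a)-M_k(b)|+C\varepsilon^s.\tag{12}$$
Inequality (11) holds because $|Q_k'|\le C\zeta^{s-1}$ within distance $C\zeta$ of $u$ or $u'$.

For (12), take the polynomial $\psi$ of (4) for the part $S$. It has degree $s-1$, and
$$\Big|\int_{x_-}^{x_+}F_S(x)\psi(x)(x-u')^{s+1}dx\Big|\ge c\,t_S^s\bar D_k^{s+1}.$$
The roots of $\psi$ are within $C\zeta$ of $u$, so $\psi(x)-(x-u)^{s-1}$ has coefficients $O(\zeta)$. By (3) and $\nu_S(1)=0$, the integral equals $-\nu_S(Q_k)+O(\zeta\delta_S)$.

The label outside $S$ contributes $O(\zeta^{s+2})$ to $M_k(a)-M_k(b)$. Both $\zeta\delta_S$ and $\zeta^{s+2}$ are $o(\varepsilon^s)$. Finally, (9) and Lemma 2(a) show that the entries of $a$ and $b$ outside $S$ differ by at most $\varepsilon$. This proves (12).

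*Step 4: A list of predictors whose size does not depend on $N$.* We maintain an approximate spanning set of regressors, in the spirit of Awerbuch and Kleinberg (2008). Keep an initially empty set $\mathcal J$ of critical times and the matrix
$$\Sigma=\varepsilon^4I+\sum_{j\in\mathcal J}\phi_j\phi_j^\top.$$
Add a critical time $k$ to $\mathcal J$ if $\phi_k^\top\Sigma^{-1}\phi_k>h^2$. Each addition multiplies $\det\Sigma$ by more than $h^2$, and $N^{-d}\le\det\Sigma\le(N+1)^d$. Since $h$ is a fixed power of $N$,
$$|\mathcal J|\le J:=30K^2sd.$$

After the possible addition, $\phi_k^\top\Sigma^{-1}\phi_k\le h^2$. With $\alpha_j=\phi_j^\top\Sigma^{-1}\phi_k$, we have
$$\phi_k=\sum_{j\in\mathcal J}\alpha_j\phi_j+\varepsilon^4\Sigma^{-1}\phi_k,\qquad\sum_j\alpha_j^2+\varepsilon^4\|\Sigma^{-1}\phi_k\|^2\le h^2.$$
Consequently $\|a_k-\sum_j\alpha_ja_j\|_\infty\le L\sqrt d\,h\varepsilon^2$.

Let $\mathcal W$ be the set of sequences of $J$ permutations of $[K]$, so $\log|\mathcal W|\le Cd$. Each $\omega\in\mathcal W$ defines a predictor:

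- At the $i$th time $j$ added to $\mathcal J$, it stores a point $\tilde b_j^\omega\in\mathcal C_j$ sorted by its $i$th permutation, or $b_j$ if there is none.
- At any critical time $k$, it proposes a point $b_k^\omega\in\mathcal C_k$ nearest to $\sum_j\alpha_j\tilde b_j^\omega$ in the maximum norm.

On each sample path, some $\omega^*$ lists a correct order of $a_j$ at every $j\in\mathcal J$. By (10), at critical times on $\mathcal A_k$,
$$\|b_k^{\omega^*}-a_k\|_\infty\le C\sqrt d\,h^4\varepsilon^{3/2}.$$
Then (11) gives
$$|M_k(b_k^{\omega^*})-M_k(a_k)|\le C\sqrt d\,h^{4K^2}\varepsilon^{s+1/2}\le N^{-1/2}.\tag{13}$$

*Step 5: Aggregation.* Replace each monomial $x^m$ of $Q_k$ by $H_m(y_{k+1})$. The result has conditional mean $M_k(a_k)$ and uniformly bounded conditional moments of each order. Clip it to $[-N^{1/4},N^{1/4}]$ and call it $Z_k$. Then $\mu_k=\mathbb E[Z_k|\mathcal F_k]$ is within $N^{-1/2}$ of $M_k(a_k)$, and $\xi_k=Z_k-\mu_k$ has conditional variance at most a constant $C_1$.

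Put $\lambda=1/(8C_1)$. At a critical time $k$, draw $\omega_k$ with probability proportional to
$$\exp\Big(-\lambda\sum_{j<k,\ j\text{ critical}}(M_j(b_j^\omega)-Z_j)^2\Big),$$
and use the Bayes rule of $(p,b_k^{\omega_k})$.

Set $x_{k,\omega}=M_k(b_k^\omega)-\mu_k$ if $k$ is critical and $\mathcal A_k$ holds. Otherwise set $x_{k,\omega}=\xi_k=0$. Since $|x_{k,\omega}|\le ChN^{-1/2}$, we have $|2\lambda x_{k,\omega}\xi_k|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives
$$\mathbb E\big[e^{-\lambda x_{k,\omega}^2\pm2\lambda x_{k,\omega}\xi_k}\,\big|\,\mathcal F_k\big]\le1-\lambda x_{k,\omega}^2/4.$$

Define
$$W^\pm=\sum_\omega\exp\sum_{k\le N}(-\lambda x_{k,\omega}^2\pm2\lambda x_{k,\omega}\xi_k).$$
On $\mathcal A_k$, the sampling probabilities are proportional to the terms of $W^+$ accumulated before time $k$. Applying conditional Jensen's inequality at each step gives
$$\mathbb E\log W^+\le\log|\mathcal W|-\frac\lambda4\mathbb E\sum_kx_{k,\omega_k}^2,\qquad\mathbb E\log W^-\le\log|\mathcal W|.$$

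Although $\omega^*$ depends on the whole path, (13) gives the pathwise bound
$$W^+W^-\ge\exp\Big(-2\lambda\sum_kx_{k,\omega^*}^2\Big)\ge e^{-8\lambda}.$$
It follows that $\mathbb E\sum_kx_{k,\omega_k}^2\le Cd$.

By Lemma 1, (12) and $\bar D_k\le2L$, the loss at a critical time on $\mathcal A_k$ is at most $C|x_{k,\omega_k}|^{2/s}+C\varepsilon^2$. Hölder's inequality bounds the expected total by $Cd^{1/s}N^{1-1/s}$. Together with Step 1, this completes the proofs of Theorems 1 and 2. ∎

### 4.4 Proof of Theorem 3

By the Borel–Cantelli lemma, the conclusion of Lemma 3 holds almost surely in all but finitely many runs. Consider one such run, starting at or before time $n$, so that $N\le n$.

By (5) and Lemma 2(a), any two candidates satisfy
$$(t/U_k)^{2K-1}\le C\Delta_k.\tag{14}$$
If $U_k>\ell$, some pair has $t=U_k$. Hence there is $c_0\in(0,1)$ such that $\Delta_k\le c_0$ implies $U_k=\ell$.

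At a time with $\Delta_k\le c_0$, compare $(p,a_k)$ with $(q_k,b_k)$.

- If there are several groups, each has at most $K-1$ labels, and Lemma 2(a) gives $(t/\ell)^s\le C\Delta_k$.
- If there is one group, Lemma 2(c) gives $(t/\ell)^s(D/\ell)^2\le C\Delta_k$.

Using Lemma 1 at these times and $\mathcal E\le1$ at the others, we obtain
$$\mathcal E(g_k;p,a_k)\le C\ell^6\min(1,\Delta_k)^{2/s}+C\|q_k-p\|^2.\tag{15}$$

The last term is zero if $\mathcal P=\{p\}$. It can also be omitted if $K=2$. Indeed, the zeroth moments (for two groups) or Lemma 2(c) (for one group) give $\|q_k-p\|^2\min(1,D)^6\le C\ell^6\Delta_k^2$.

By (6) and Hölder's inequality, the first term in (15) contributes $O(n^{1-1/s}\log^9\Gamma_n)$ in this run up to time $n$.

To bound the last term, let $j$ be a separated time, and compare any candidate $(q,b)\in\mathcal C_j$ with $(p,a_j)$. Suppose $\Delta_j\le c\ell^{-(2K-1)}$ with $c$ small. Then $U_j=\ell$, and (14) gives $t\le\eta/4$. In local coordinates, the points of each label are at distance at least $\eta/(2\ell)$ from those of the others. Lemma 2(b), or (5) for a singleton group, gives
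$$\|q-p\|_\infty\le C\ell^{2K-1}\min(1,\Delta_j).$$
For larger $\Delta_j$ this bound is trivial. It passes to every later $q_k$ in the run, because the boxes in Step 1 of the algorithm are nested.

If $m\ge1$ separated times precede $k$ in the run, (6) therefore gives $\|q_k-p\|^2=O(m^{-1}\log^{4K+1}\Gamma_n)$. Each value $m\ge0$ occurs at most $G_n+1$ times. So the last term in (15) contributes $O((G_n+1)\log^{4K+2}\Gamma_n)$ per run. Summing over the $O(\log n)$ runs proves the theorem. ∎

## 5. An Illustrative Example

Let $K=3$. For $p=(1/2,1/3,1/6)$, the probabilities are pairwise different, but $p_1=p_2+p_3$. The configurations $(L,-L,-L)$ and $(-L,L,L)$ give the same output law and require different labels. The minimax regret is linear.

For $p=(4/7,2/7,1/7)$, all subset sums are distinct. The configurations $(\varepsilon,-2\varepsilon,L)$ and $(-\varepsilon,2\varepsilon,L)$ have equal first and second moments, and their third moments differ by $24\varepsilon^3/7$. About $\varepsilon^{-6}$ observations are needed to distinguish them. This sign ambiguity for two close components is also studied by Feller et al. (2016).

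The distant third component makes the ambiguity costly for clustering. The boundary between labels 1 and 3 lies at
$$\frac{L\pm\varepsilon}2+\frac{\log4}{L\mp\varepsilon},$$
so each step costs order $\varepsilon^2$ until the sign is learned. With $d$ independent signs and $\varepsilon\asymp(d/N)^{1/6}$, the total is of order $d^{1/3}N^{2/3}$. By Theorem 1, no feedback mechanism can force a larger order.

## 6. Concluding Remarks

We have determined when the data of an MLR can be clustered optimally without excitation, and at what rate. Two unbalanced components behave like a linear regression, with logarithmic regret even when the probabilities are unknown. With three or more components and known probabilities, distinct subset sums are necessary and sufficient for sublinear regret, and the regret is polynomial.

The results assume Gaussian noise of known variance, and the constants depend on $K$ and on the gaps between subset sums. The procedures attaining the exact order keep a number of weights exponential in $d$. Algorithm 1 has polynomial size for fixed $K$, but its bound loses logarithms of $N$ and powers of $d$. It remains open whether an algorithm of polynomial cost attains the exact order, and what replaces the subset-sum condition for Markovian labels.
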